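\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathsf A}
\newcommand{\G}{\mathsf G}
\newcommand{\D}{\mathsf D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf e}

\title[Random limits of Green--Bessel SVGD]{Green--Bessel SVGD for Isotropic Gaussian Targets:\\ Random Mean-Field Limits and a Sharp Variance Threshold}
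\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that propagation of chaos for Green--Bessel Stein variational gradient descent (SVGD) can fail on every time interval when the initial density ratio is unbounded. The target is $\mathcal N(0,\alpha\Id)$ on $\R^d$ with $d\ge2$, and the smoothing order is any integer $r>2d+10$. For every $\alpha>2$ we construct a fixed smooth initial density, with arbitrarily small relative entropy and an integrable Stein-kernel diagonal, from which the population equation has more than one solution. Along a sequence of particle numbers, the empirical flow converges in law to a random solution. For $\alpha\le2$, every initial law with finite entropy and an integrable Stein-kernel diagonal has a unique population flow, with uniform-in-time propagation of chaos and last-iterate consistency. Thus the Euclidean theorem of Teolis and de Hoop extends from bounded density ratios to this finite-entropy class exactly when the variance is at most two.
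\end{abstract}

\maketitle

\section{Introduction}

Is finite relative entropy enough to give a deterministic particle sampler a deterministic limit? Teolis and de Hoop \cite{TdH} introduced a form of SVGD \cite{LW} driven by the Green--Bessel operator $\A_\pi^{-1}(\Id+\A_\pi)^{-r}$, where $\A_\pi$ is the Langevin generator of the target $\pi$. For the empirical measure $\mu^N_t$ and the population flow $\rho_t$ they proved
\begin{equation}\label{eq:poc}
\E\sup_{t\ge0}W_1(\mu_t^N,\rho_t)\longrightarrow0.
\end{equation}
Their result holds on compact manifolds and, under a transport hypothesis, for confining targets on $\R^d$. It requires a bounded smooth ratio $\dd\rho_0/\dd\pi$. Their relaxation estimate involves only the entropy of $\rho_0$, and in \cite[Section 10.2]{TdH} they raise the extension to finite entropy.

We show that this extension is false for a Gaussian target. The obstruction appears immediately after time zero, although the force is locally Lipschitz and every finite particle system is globally well posed.

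\subsection{The wake of a distant particle}

Rescale $\mathcal N(0,\alpha\Id)$ to the standard Gaussian. A particle far from the origin acts strongly along the ray behind it, and we call this field its wake. The wake pushes other particles away from the ray. Its radial component has two competing parts. If $\lambda$ is the ratio of the two distances to the origin, the Green factor gives an outward push of order $\lambda^2$. The Bessel factor gives an inward pull of order $\lambda^\alpha|\log\lambda|^{r-1}$.

For $\alpha\le2$ the pull wins. Any stretching is then accompanied by a descent in the target potential, which leads to a weighted stability estimate. For $\alpha>2$ the push wins. A small cluster in the wake moves outward until its own force stops it. It is then held on a ridge, stable radially and unstable sideways.

\subsection{Why sampling noise survives the limit}

We place clusters on one ray at distances $R_{j+1}=R_j^2$, so that each lies on the ridge made by its predecessor. When cluster $j+1$ falls off its ridge, cluster $j$ recoils. The recoil grows, and cluster $j$ falls by time $O(R_j^{-5})$. This bound does not depend on how many clusters lie beyond it. A finite sample has a last occupied cluster, which sampling noise knocks off. The fall then travels inward to clusters whose mass does not depend on $N$.

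\subsection{Results and scope}

Theorem~\ref{thm:random} gives the counterexample for every $\alpha>2$, $d\ge2$ and $r>2d+10$. The initial law is fixed as $N$ grows. It meets all the conditions on the initial law in the statement of \cite[Theorem 2.6]{TdH} except boundedness of the ratio, so it does not contradict that paper. Corollary~\ref{cor:bounded} draws a consequence for bounded smooth ratios: for the same targets, no rate, however slow, holds uniformly under bounds on the entropy and the kernel diagonal.

Theorem~\ref{thm:stable} shows that the threshold is exact. For $\alpha\le2$ it proves \eqref{eq:poc} from finite entropy and one diagonal moment. It needs no smoothness, boundedness or transport hypothesis.

\subsection{Relation to existing work}

The closest work is \cite{TdH}, which builds on the inverse-generator flow of \cite{CLLMR} and on maximum mean discrepancy flows \cite{AKSG}. We use its static Euclidean results and its argument for passing from finite times to all times. Deterministic mean-field limits for SVGD with regular translation-invariant kernels were proved in \cite{LLN}. Uniform-in-time results cover time averages and bilinear Gaussian dynamics \cite{BBK}, and dynamics with Langevin noise \cite{BK}. On the torus, discrepancy flows with sufficiently smooth Sobolev kernels are well posed from every initial measure \cite{CCCF}. On closed manifolds, spectrally nonnegative $C^2$ interaction energies relax to their minimum from every $L^p$ density with $p>1$ \cite{LR}. In these settings the finite-time problem is well posed. We know of no earlier example of an SVGD flow with a random limit from independent initialization.

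The idea that errors can cross infinitely many scales in finite time is due to Lorenz \cite{Lorenz}. The resulting randomness is called spontaneous stochasticity, and it has been proved for model systems in \cite{MR,DMR}. Nonuniqueness caused by a disturbance from spatial infinity is classical for infinite particle systems \cite{Lanford}. Our contribution is to build such a cascade for the Green--Bessel force by choosing only the initial density. The positive theorem uses the log-semiconvexity of Gaussian smoothing, as in \cite{EL}, and a Lyapunov-weighted distance in the spirit of \cite{HM}.

\subsection{Organization of the proof}

Section~\ref{sec:main} states the results, and Section~\ref{sec:kernel} describes the force. Section~\ref{sec:chain} builds the chain of clusters and controls its radial motion. Section~\ref{sec:cascade} passes a fall from one cluster to the next, and Section~\ref{sec:noise} starts the cascade. Section~\ref{sec:stable} treats $\alpha\le2$. The appendix proves the kernel estimates.

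\section{Framework and main results}\label{sec:main}

We fix a normalization and a class of initial laws, and then state the results on the two sides of the threshold.

\subsection{Target, discrepancy, and dynamics}

Throughout, $r>2d+10$ is an integer, as in \cite[Assumption 8.1]{TdH}. For the target $\mathcal N(0,\alpha\Id)$ we change variables by $x\mapsto x/\sqrt\alpha$. This leaves time unchanged and divides distances and the discrepancy by $\sqrt\alpha$. From now on
\[
\pi=\mathcal N(0,\Id),\qquad V(x)=|x|^2/2,\qquad \A=-\Delta+x\cdot\nabla,
\]
and $\G$ is the kernel, relative to $\pi$, of $\A^{-1}(\Id+\A/\alpha)^{-r}$ on centered functions. Put
\[
F(x,x')=-\nabla_x\G(x,x'),\qquad v_\mu(x)=\int F(x,x')\,\mu(\mathrm dx').
\]
The particles start independently with law $\rho_0$ and solve $\dot X_i^N=v_{\mu_t^N}(X_i^N)$, where $\mu^N_t=N^{-1}\sum_i\delta_{X_i^N(t)}$.

A \emph{population solution} is a narrowly continuous curve of probability measures that solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_{\rho_t})=0$ in distributions. By \eqref{eq:K2} below, $v_\mu(x)$ and $\nabla v_\mu(x)$ exist for every probability $\mu$ and are jointly continuous in $(x,\mu)$. Hence locally uniform limits of solutions are solutions.

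The discrepancy is given by $\D(\mu,\nu)^2=\iint\G\dd(\mu-\nu)^{\otimes2}$ when $\G(x,x)^{1/2}$ is integrable. In general it is defined by duality, and $|\mu(\psi)-\nu(\psi)|\le C_\psi\D(\mu,\nu)$ for $\psi\in C_c^\infty$. By \cite[Propositions 4.1 and 8.4]{TdH}, every particle system is global and satisfies
\begin{equation}\label{eq:energy}
\frac12\frac{\mathrm d}{\mathrm dt}\D(\mu_t^N,\pi)^2=-\int|v_{\mu_t^N}|^2\dd\mu_t^N.
\end{equation}

Set $q=2r-d$ and
\[
b(x)=(q+V(x))^{-q/2}e^{V(x)}.
\]
As a function of $V$, $\log b$ is convex with slope in $[1/2,1]$. In particular, $b$ is convex. We call $\rho_0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\KL(\rho_0\mid\pi)<\infty\qquad\text{and}\qquad\rho_0(b)<\infty.
\end{equation}
By \eqref{eq:diag}, the second condition says that the diagonal of the Stein kernel is integrable. It implies the condition $\int\G(x,x)\dd\rho_0<\infty$ of \cite{TdH}, and hence $\sup_N\E\D(\mu_0^N,\pi)^2<\infty$. Every law with bounded density ratio is admissible, since $q>d$.

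\subsection{A random limit above variance two}

Write $x=(a,y)\in\R\times\R^{d-1}$ and $S(a,y)=(a,-y)$. Orthogonal maps act on measures by pushforward and commute with the dynamics.

\begin{theorem}[Random mean-field limit]\label{thm:random}
Let $d\ge2$, $\alpha>2$ and $\eps>0$. There are an admissible, $S$-invariant law $\rho_0$ with a $C^\infty$ density and $\KL(\rho_0\mid\pi)<\eps$, and a sequence $N_k\to\infty$, with the following properties.
\begin{enumerate}
\item For every $T>0$ there is $c_T>0$ such that
\[
\liminf_{k\to\infty}\ \inf_{\nu}\ \Prob\Bigl(\sup_{t\le T}W_1(\mu_t^{N_k},\nu_t)\ge c_T\Bigr)\ge\frac12,
\]
where $\nu$ ranges over deterministic narrowly continuous curves of probabilities. The same holds with $\D$ in place of $W_1$.
\item The curves $\mu^{N_k}$ converge in law in $C([0,\infty);(\mathcal P_1,W_1))$ to a random population solution $\rho$ starting from $\rho_0$. Almost surely, the solutions $\rho$ and $S\rho$ differ on every interval $[0,T]$ with $T>0$. In particular, uniqueness fails.
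\item There are arbitrarily small deterministic $t>0$ for which some $\psi\in C_c^\infty$ satisfies
\[
\lim_{k\to\infty}\operatorname{Cov}\bigl(\psi(X_1^{N_k}(t)),\psi(X_2^{N_k}(t))\bigr)>0.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[No uniform rate for bounded ratios]\label{cor:bounded}
Let $d\ge2$, $\alpha>2$ and $\eps>0$. There is $K<\infty$ such that, for every $T>0$,
\[
\limsup_{N\to\infty}\ \sup_{\rho_0}\ \inf_\nu\ \E\sup_{t\le T}W_1(\mu_t^N,\nu_t)>0.
\]
The supremum is over $C_c^\infty$ densities with $\KL(\rho_0\mid\pi)\le\eps$ and $\rho_0(b)\le K$.
\end{corollary}

\subsection{The all-time theorem up to variance two}

\begin{theorem}[Finite-entropy initialization]\label{thm:stable}
Let $d\ge1$ and $0<\alpha\le2$. Every admissible $\rho_0$ has exactly one population solution. It satisfies $\D(\rho_t,\pi)^2\le\KL(\rho_0\mid\pi)/t$ and
\[
\E\sup_{t\ge0}\bigl[\D(\mu_t^N,\rho_t)+W_1(\mu_t^N,\rho_t)\bigr]\longrightarrow0.
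\]
Consequently $\E W_1(\mu^N_{t_N},\pi)\to0$ for every sequence $t_N\to\infty$.
\end{theorem}

\section{From the Mehler kernel to the wake}\label{sec:kernel}

Both theorems rest on an explicit formula for the force. For $\tau>0$ put
\[
\lambda=e^{-\tau},\qquad \xi=\frac{x'-\lambda x}{\sqrt{1-\lambda^2}},\qquad \xi'=\frac{x-\lambda x'}{\sqrt{1-\lambda^2}}.
\]
Mehler's formula for the kernel of $e^{-\tau\A}$ reads
\begin{equation}\label{eq:mehler}
M=(1-\lambda^2)^{-d/2}e^{V(x')-|\xi|^2/2}=(1-\lambda^2)^{-d/2}e^{V(x)-|\xi'|^2/2}.
\end{equation}
Let $w(\tau)=\frac{\alpha^r}{(r-1)!}\int_0^\tau u^{r-1}e^{-\alpha u}\dd u$. Then $\G=\int_0^\infty w(M-1)\dd\tau$. Define three symmetric kernels with positive values:
\[
B=\int_0^\infty w'M\dd\tau,\qquad
\beta=\int_0^\infty\frac{w\lambda}{1-\lambda^2}M\dd\tau,\qquad
\gamma=\int_0^\infty\frac{w\lambda^2}{1-\lambda^2}M\dd\tau.
\]
Here $B-1=\A_x\G$ is the Stein kernel of \cite{TdH}. Differentiation gives
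\begin{gather}
F=\gamma x-\beta x',\qquad
\nabla_xF=\int_0^\infty\frac{w\lambda^2}{1-\lambda^2}(\Id-\xi\otimes\xi)M\dd\tau\le\gamma\,\Id,\label{eq:F}\\
x\cdot F=1-B+\operatorname{div}_xF\le1-B+d\gamma.\label{eq:radial}
\end{gather}
On the diagonal, $F(x,x)=-h(x)x$ with $h(x)=\beta(x,x)-\gamma(x,x)$.

\begin{lemma}[Global bounds]\label{lem:kernel}
For every $\alpha>0$ and all $x,x'$,
\begin{align}
|F|+|\nabla_xF|+\frac{|\nabla_{x'}F|}{1+|x'|}+\beta+\gamma+|\nabla_x\beta|+|\nabla_x\gamma|&\le Ce^{V(x')},\label{eq:K1}\\
|F|+|\nabla_xF|+|\nabla_{x'}F|+\gamma&\le Ce^{2V(x)},\label{eq:K2}\\
|F|+|\nabla_xF|+|\nabla_{x'}F|+\gamma+B&\le Ce^{-|V(x)-V(x')|/4}\sqrt{b(x)b(x')}.\label{eq:K3}
\end{align}
Moreover $\nabla h=h_1x$ with $0\le h_1\le h$, and
\begin{equation}\label{eq:diag}
B(x,x)\asymp(1+|x|^2)\G(x,x)\asymp(1+|x|^2)h(x)\asymp b(x).
\end{equation}
\end{lemma}

The next lemma is the only place where the construction uses $\alpha>2$. Let $\Pi(a,y)=(0,y)$ and $c_0=\int_\R e^{-u^2/2}\dd u$.

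\begin{lemma}[The far wake]\label{lem:wake}
Let $\alpha>2$. Suppose $x=(a,y)$ and $x'=(a',y')$ satisfy $|a-R^2|\le1$, $|a'-R|\le1$ and $|y|,|y'|\le3/R$. Put $\Gamma=c_0R^{-3}e^{V(x')}$. Then, uniformly as $R\to\infty$,
\begin{gather*}
\gamma=(1+o(1))\Gamma,\qquad \beta=(1+o(1))R\Gamma,\\
\nabla_xF=\Gamma(\Pi+o(1)),\qquad x\cdot F=(d-1+o(1))\Gamma.
\end{gather*}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:kernel}.

\section{A chain of clusters and its radial confinement}\label{sec:chain}

In Sections~\ref{sec:chain}--\ref{sec:noise} we assume $d\ge2$ and $\alpha>2$; in particular $q\ge28$. We first define the initial law. We then show that each cluster keeps its distance from the origin for as long as it and its predecessors stay near the axis.

\subsection{The initial law}

Fix a radial $C_c^\infty$ probability density $\eta_0$ with $\KL(\eta_0\mid\pi)<\eps/2$. For a large $R_1$ and $j\ge1$, set
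\[
R_{j+1}=R_j^2,\qquad m_j=R_j^{21}e^{-R_j^2/2},\qquad\delta_j=e^{-R_j^5}.
\]
Obtain $\eta_j$ by translating and scaling a fixed radial $C_c^\infty$ probability density on the unit ball to the ball of center $R_j\ee_1$ and radius $\delta_j$. Define
\begin{equation}\label{eq:rho0}
\rho_0=\sum_{j\ge0}m_j\eta_j,\qquad m_0=1-\sum_{j\ge1}m_j.
\end{equation}

Constants $c,C$, including those in $O(\cdot)$, depend only on $d,r,\alpha$ and the two fixed densities. In the deterministic estimates, $o(1)$ tends to zero as $R_1\to\infty$, uniformly in all indices, configurations and times considered. At the end $R_1$ is fixed sufficiently large.

The sum \eqref{eq:rho0} is locally finite, so it is smooth, and it is $S$-invariant. Since $\KL(\eta_j\mid\pi)\le CR_j^5$, convexity gives $\KL(\rho_0\mid\pi)\le\eps/2+o(1)<\eps$. Also $\rho_0(b)\le C+C\sum_jR_j^{21-q}<\infty$. Thus $\rho_0$ is admissible.

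\subsection{Configurations and stopping times}

A \emph{$k$-configuration} is an empirical measure $\sum_{i=0}^k\mu^i$ in which $\mu^i$ is carried by $\operatorname{supp}\eta_i$ and has mass $\bar m_i\in[m_i/2,2m_i]$. We call $\mu^i$ \emph{level $i$}. Particles keep their level under the flow. We write $\mu^{<i}=\sum_{l<i}\mu^l$, and $\diam_i$ for the diameter of level $i$.

For $i\ge1$, let $x_i=(a_i,y_i)$ be the particle of level $i$ with the smallest label. Put
\[
\sigma_i=\bar m_ie^{V(x_i)},\quad
\Gamma_{i+1}=c_0R_i^{-3}\sigma_i,\quad
s_i=\bar m_ih(x_i)|x_i|^2,\quad
g_i=\int\gamma(x_i,\cdot)\dd\mu^{<i},
\]
and $\sigma_0=R_0=1$. Thus $\Gamma_i$ is the rate of the wake at level $i$, and $s_i$ measures the force of that level on itself. By \eqref{eq:diag}, $s_i\asymp\sigma_iR_i^{-q}$ whenever $|x_i|\asymp R_i$.

For $4\le j\le k$, let $t_j$ be the first time at which
\[
|y_i|=1/R_i\ \text{ for some }1\le i\le j,\qquad\text{or}\qquad\int_0^t\Gamma_j=2R_j^4.
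\]
We say that \emph{level $j$ falls} if $|y_j(t_j)|=1/R_j$.

\begin{lemma}[Radial confinement]\label{lem:confine}
On $[0,t_j]$, level $0$ stays in a fixed ball, and
\begin{align}
&cR_i^{21}\le\sigma_i\le R_i^{2q},\quad |a_i-R_i|\le\tfrac12,\quad\diam_i\le\delta_i^{1/2}&&(1\le i\le j),\label{eq:conf1}\\
&\sigma_i\ge cR_{i-1}^{21}\sigma_{i-1},\quad s_i\le C\Gamma_i,\quad g_i=(1+o(1))\Gamma_i&&(2\le i\le j).\label{eq:conf2}
\end{align}
Furthermore,
\begin{equation}\label{eq:clock}
\Gamma_j\ge cR_j^9,\qquad t_j\le CR_j^{-5},\qquad\int_0^{t_j}\Gamma_{j-1}\le C/R_{j-1}.
\end{equation}
\end{lemma}

\begin{proof}
We use a continuity argument. Work on an interval $[0,t]$ with $t\le\min(t_j,R_1^{-2})$ on which, for $1\le i\le j$, we have $\sigma_i\ge1$ and
\begin{equation}\label{eq:weak}
\sigma_i\le R_i^{3q},\qquad\diam_i\le\delta_i^{1/3}.
\end{equation}
By \eqref{eq:K2}, level $0$ stays in a fixed ball. Also $V(x_i)=R_i^2/2+O(\log R_i)$, so $|a_i-R_i|\le1/2$. Hence Lemma~\ref{lem:wake} applies to consecutive levels.

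Two consequences of \eqref{eq:weak} will be used repeatedly. By \eqref{eq:K3}, the force of level $i$ on $x_i$ is
\begin{equation}\label{eq:self}
-\bar m_ih(x_i)x_i+O(R_i^{3q}\diam_i).
\end{equation}
By \eqref{eq:K2}, for $l>i$, $x$ in the convex hull of level $i$, and \emph{arbitrary} $x'$,
\begin{equation}\label{eq:light}
\bar m_l\bigl(|F|+|\nabla_xF|+|\nabla_{x'}F|+\gamma\bigr)\le m_le^{2R_i^2}.
\end{equation}
Since $m_{i+1}=R_i^{42}e^{-R_i^4/2}$, the right side is exponentially small.

While $\sigma_1\le R_1^{22}$, these bounds and \eqref{eq:K1} give $|(\log\sigma_1)'|\le CR_1$. Thus $\sigma_1/\sigma_1(0)\in[1/2,2]$.

Let $i\ge2$, and suppose the bounds on $\sigma_l$ and $s_l$ hold for $l<i$. Then
\[
\Gamma_i\ge cR_i^9,\qquad \sum_{l\le i-2}\sigma_l\le CR_i^{-3}\Gamma_i,\qquad \Gamma_i\ge cR_{i-1}^9\Gamma_{i-1}\ \ (i\ge3).
\]
Apply Lemma~\ref{lem:wake} to level $i-1$ and \eqref{eq:K1} to the lower levels. This gives $g_i=(1+o(1))\Gamma_i$ and
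\[
(\log\sigma_i)'=x_i\cdot\dot x_i=(d-1+o(1))\Gamma_i-s_i.
\]
The preceding step of the induction gives $(\log\sigma_{i-1})'=o(\Gamma_i)$. The ratio $u=\sigma_i/\sigma_{i-1}$ therefore satisfies
\[
(\log u)'=\Gamma_i\bigl(d-1+o(1)-s_i/\Gamma_i\bigr),\qquad s_i/\Gamma_i\asymp uR_{i-1}^{3-2q},\qquad u(0)\asymp R_{i-1}^{21}.
\]
This derivative is positive at $u=u(0)$, because $d\ge2$. It is negative at $u=CR_{i-1}^{2q-3}$, for a constant $C$ independent of $i$. So $u$ stays between these values. This proves \eqref{eq:conf2}. It also gives $\sigma_i\le R_{i-1}^{2q}\sigma_{i-1}\le R_i^{2q}$ and $\sigma_i/\sigma_i(0)\ge\sigma_{i-1}/\sigma_{i-1}(0)\ge1/2$, completing the induction. Since $\int_0^t\Gamma_j\le2R_j^4=2R_{j-1}^8$, we obtain \eqref{eq:clock} with $t$ in place of $t_j$.

It remains to improve the diameters. By \eqref{eq:F}, $\nabla v_\mu\le(\int\gamma\dd\mu)\Id$. On the convex hull of level $i$, estimate this integral by \eqref{eq:K1}, \eqref{eq:K3} and \eqref{eq:light}. We get
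\begin{equation}\label{eq:diam}
\frac{\mathrm d}{\mathrm dt}\diam_i\le(g_i+Cs_i+C)\diam_i.
\end{equation}
The coefficient has time integral at most $CR_i^4$. Hence $\diam_i\le2\delta_ie^{CR_i^4}\le\delta_i^{1/2}$. All the provisional bounds, including $t\le R_1^{-2}$, have been strictly improved, so they persist until $t_j$.
\end{proof}

\section{Recoil and the inward cascade}\label{sec:cascade}

We now show that the fall of one level forces the fall of its predecessor. The first task is to check that the lower levels cannot shift the ridge enough to cancel a recoil. For a function $z$ of time, write $z^*(t)=\sup_{s\le t}|z(s)|$.

\subsection{Stability of the lower levels}

Let $\mu,\mu'$ be orthogonal images of solutions started from $k$-configurations with the same level masses. Couple them level by level at time zero, and transport the couplings. Let $\ell_i$ be the mean distance under the normalized coupling of level $i$.

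\begin{lemma}\label{lem:inner}
Let $4\le j\le k$ and $\ell=\max_{i<j}\ell_i$. Up to the smaller of the two stopping times $t_j$,
\begin{equation}\label{eq:inner}
\ell+\sup_x|v_{\mu^{<j}}(x)-v_{\mu'^{<j}}(x)|\le e^{4R_j}\Bigl(\ell(0)+m_j\ell_j^*+\sum_{l>j}\bar m_l\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $H_l$ be the convex hull of the particles of level $l$ in both solutions. By convexity, $e^V$ and $b$ are maximized on $H_l$ at particles. For $i<j$ and $l\le j$, the Lipschitz constant of $\bar m_lF$ on $H_i\times H_l$ is therefore at most
\[
CR_l(\sigma_l+\sigma_l')\quad(l<i),\qquad
C(\Gamma_{j-1}+\Gamma_{j-1}')\quad(l=i),\qquad
m_le^{2R_l}\quad(l>i).
\]
These bounds follow from \eqref{eq:K1}, \eqref{eq:K3} and \eqref{eq:K2}, respectively, together with Lemma~\ref{lem:confine}. The force of the levels above $j$ is bounded by \eqref{eq:K2}. Since $c_0R_{j-2}\sigma_{j-2}=R_j\Gamma_{j-1}$, we obtain
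\[
\dot\ell\le CR_j(\Gamma_{j-1}+\Gamma_{j-1}')\ell+e^{2R_j}\Bigl(m_j\ell_j+\sum_{l>j}\bar m_l\Bigr)
\]
almost everywhere. By \eqref{eq:clock}, the coefficient of $\ell$ has integral at most $CR_{j-1}\le R_j$. Apply Gr\"onwall's inequality. Finally, by \eqref{eq:K1} and \eqref{eq:conf1}, the two fields differ by at most $R_j^{q+1}\ell$.
\end{proof}

\subsection{The transverse equation}

Call a $k$-configuration \emph{balanced} if
\[
W_1(\mu^i/\bar m_i,S\mu^i/\bar m_i)\le m_k\qquad\text{for all }i<k.
\]
Put $n_j=m_{\min(j+1,k)}$ and
\[
P_j=\int\beta(x_j,x')\,y'\,\mu^{j+1}(\mathrm dx')\quad(j<k),\qquad P_k=0.
\]

\begin{lemma}\label{lem:transverse}
Start from a balanced $k$-configuration, and let $4\le j\le k$. On $[0,t_j]$,
\begin{equation}\label{eq:axis}
|y_i|<1/R_i\quad(1\le i<j),\qquad\int e^{V(x')}|y'|\,\mu^{<j}(\mathrm dx')\le C.
\end{equation}
Moreover $|P_j|\le m_{j+1}e^{2R_j^2}$, and there is a scalar $\widetilde\Gamma_j=(1+o(1))\Gamma_j$ such that
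\begin{equation}\label{eq:T}
\dot y_j=\widetilde\Gamma_jy_j-P_j+O\bigl(y_j^*+e^{4R_j}n_j\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:inner} with $\mu'=S\mu$. Couple the levels below $j$ optimally, and pair each particle of level $j$ with its mirror image. Then $\ell(0)\le m_k$ and $\ell_j\le2|y_j|+2\delta_j^{1/2}$. The right side of \eqref{eq:inner} is at most
\begin{equation}\label{eq:asym}
Ce^{4R_j}(m_jy_j^*+n_j)\le\sqrt{m_j}.
\end{equation}
If $x'$ belongs to level $i$ with $1\le i<j$, then $\ell_i\ge2|y'|-2\diam_i$. Hence $|y'|\le\sqrt{m_j}+\delta_i^{1/2}$. With \eqref{eq:conf1}, this proves \eqref{eq:axis}.

By \eqref{eq:F}, the transverse force of the lower levels on $x_j$ is $g_jy_j-J(x_j)$, where
\[
J(x)=\int\beta(x,x')y'\,\mu^{<j}(\mathrm dx').
\]
At $(a_j,0)$, the fields of $\mu^{<j}$ and $S\mu^{<j}$ have transverse components $-J$ and $J$. So $|J(a_j,0)|$ is bounded by the left side of \eqref{eq:asym}. By \eqref{eq:K1} and \eqref{eq:axis}, $|J(x_j)-J(a_j,0)|\le C|y_j|$.

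Set $\widetilde\Gamma_j=g_j-s_j/|x_j|^2$, which equals $(1+o(1))\Gamma_j$ by \eqref{eq:conf2}. The error in \eqref{eq:self} and the force of the levels above $j+1$ are $O(m_{j+1})$. By \eqref{eq:F} and \eqref{eq:light}, level $j+1$ contributes $-P_j+O(|y_j|)$, and $P_j$ obeys the stated bound.
\end{proof}

\subsection{Passing the fall inward}

\begin{proposition}\label{prop:domino}
Start from a balanced $k$-configuration, and let $4\le j<k$. If level $j+1$ falls, then level $j$ falls.
\end{proposition}

\begin{proof}
Write
\[
R=R_{j+1},\qquad t_*=t_{j+1},\qquad\omega=Ry_{j+1}(t_*),\qquad I=\frac{\bar m_{j+1}}{\bar m_jR_j}.
\]
Then $|\omega|=1$ and
\begin{equation}\label{eq:I}
\delta_j+e^{4R_j}m_{j+1}=o(I),\qquad I=o(\sqrt{m_{j+1}}).
\end{equation}
By \eqref{eq:clock} and \eqref{eq:axis} at index $j+1$, we have $\int_0^{t_*}\Gamma_j=o(1)$ and $t_*<t_j$.

\smallskip
\emph{Step 1: the recoil.} On $[0,t_*]$, equation \eqref{eq:T} at index $j+1$ reads $\dot y_{j+1}=\widetilde\Gamma_{j+1}y_{j+1}+O(1/R)$. Integrate it and the corresponding equation for $|y_{j+1}|$. Since $t_*=o(1)$,
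\[
\int_0^{t_*}\widetilde\Gamma_{j+1}y_{j+1}=\frac{\omega+o(1)}R,\qquad
\int_0^{t_*}\widetilde\Gamma_{j+1}|y_{j+1}|=\frac{1+o(1)}R.
\]
Symmetry of $\beta$ and Lemma~\ref{lem:wake} give
\[
P_j=(1+o(1))\frac{\bar m_{j+1}}{\bar m_j}R_j\widetilde\Gamma_{j+1}y_{j+1}+O(m_{j+1}).
\]
Hence $\int_0^{t_*}P_j=I(\omega+o(1))$ and $\int_0^{t_*}|P_j|\le2I$. Integrating \eqref{eq:T} at index $j$ and using \eqref{eq:I}, we find
\begin{equation}\label{eq:recoil}
y_j^*(t_*)\le3I,\qquad y_j(t_*)=-I(\omega+o(1)).
\end{equation}

\smallskip
\emph{Step 2: the fallen level stays on its side.} Let $t'>t_*$ be the smaller of $t_j$ and the first time at which $|y_j|=\sqrt{m_{j+1}}$. On $[t_*,t']$, the integral bound in \eqref{eq:axis} also holds for $\mu^{<j+1}$.

In this step we drop the index $j+1$. Work on an interval $[t_*,t]\subset[t_*,t']$ on which level $j+1$ satisfies \eqref{eq:weak}. There $|x|\le2R$. The estimates \eqref{eq:self}, \eqref{eq:light} and \eqref{eq:diam} remain valid, since their proofs did not require the level to be near the axis. By \eqref{eq:F}, \eqref{eq:radial} and \eqref{eq:K1},
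\begin{equation}\label{eq:fallen}
\dot y=(g-\bar mh(x))y+O(1),\qquad \frac{\mathrm d}{\mathrm dt}V(x)\le d\,g-s+2,\qquad 0\le g\le CR^q.
\end{equation}
If $\sigma\ge R^{2q+1}$, then $s\ge cR^{q+1}$ and $V(x)$ decreases. Thus $\sigma\le R^{2q+1}$ throughout.

Integrating the second relation in \eqref{eq:fallen} gives $\int_{t_*}^ts\le d\int_{t_*}^tg+R^2$. Also $\bar mh(x)\le4s/R^2+1$, as one sees by treating $|x|\ge R/2$ and $|x|<R/2$ separately. Therefore $\Theta(t)=\exp\int_{t_*}^t(g-\bar mh)$ satisfies
\[
\log\Theta(t)\ge\frac12\int_{t_*}^tg-5\ge-5.
\]
Since $t\le CR_j^{-5}=o(1/R)$, variation of constants yields
\[
y(t)=\Theta(t)R^{-1}(\omega+o(1)).
\]
Now $|y|\le2R$ forces $\Theta\le3R^2$. Hence $\int g\le C\log R$ and $\int s\le CR^2$. By \eqref{eq:diam}, the diameter is at most $\delta_{j+1}^{1/2}e^{CR^2}$. Both bounds in \eqref{eq:weak} have been strictly improved, so they hold until $t'$.

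Every particle of level $j+1$ thus has transverse direction $\omega+o(1)$. Because $\beta>0$,
\begin{equation}\label{eq:sign}
P_j=p(t)(\omega+o(1))\quad\text{on }[t_*,t'],\qquad p\ge0.
\end{equation}

\smallskip
\emph{Step 3: amplification.} On $[t_*,t']$ put
\[
\Xi(t)=\exp\int_{t_*}^t\widetilde\Gamma_j,\qquad Y=y_j/\Xi,\qquad L(t)=I+\int_{t_*}^tp/\Xi.
\]
The functions $\Xi$ and $L$ are nondecreasing. Equations \eqref{eq:T}, \eqref{eq:I}, \eqref{eq:recoil} and \eqref{eq:sign} give
\[
Y(t)=-L(t)(\omega+o(1))+o\Bigl(I+\sup_{[t_*,t]}|Y|\Bigr).
\]
It follows first that $\sup_{[t_*,t]}|Y|\le2L(t)$, and then that $|Y(t)|\ge L(t)/2\ge I/2$.

If $t'<t_j$, then $|y_j|=y_j^*=\sqrt{m_{j+1}}$ at $t'$. After $t'$, equation \eqref{eq:T} and the bound on $P_j$ give $|y_j|'\ge\frac12\Gamma_j|y_j|$ whenever $|y_j|\ge y_j^*/2$. So this growth persists until $t_j$. In either case,
\[
1\ge|y_j(t_j)|\ge\frac I4\exp\Bigl(\frac12\int_0^{t_j}\Gamma_j\Bigr).
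\]
Since $I/4\ge e^{-R_j^4/2}$, we obtain $\int_0^{t_j}\Gamma_j\le R_j^4<2R_j^4$. By \eqref{eq:axis}, the only remaining possibility in the definition of $t_j$ is $|y_j(t_j)|=1/R_j$.
\end{proof}

\section{From sampling noise to a random solution}\label{sec:noise}

To start the cascade, we must exclude that the last occupied level stays on its ridge. A tiny rotation of the lower levels moves the ridge but hardly changes the law of the sample. Set $N_k=\lceil e^{R_k^3}\rceil$, and let $O_\vartheta$ be the rotation by $\vartheta$ in the $(\ee_1,\ee_2)$-plane.

\subsection{The first fall}

\begin{lemma}\label{lem:seed}
Let $k\ge4$ and $N_k^{-2}\le\vartheta\le N_k^{-1}$. Let $\mu$ and $\hat\mu$ start from balanced $k$-configurations, the second obtained from the first by applying $O_{-\vartheta}$ to all particles below level $k$. Then level $k$ falls in at least one of them.
\end{lemma}

\begin{proof}
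Put $\mu'=O_\vartheta\hat\mu$ and $z=x_k'-x_k=(z_1,z_\perp)$. Work up to the smaller of the two stopping times. Couple particles with equal labels. In Lemma~\ref{lem:inner} with $j=k$, we have $\ell(0)=0$ and there are no higher levels. So the left side of \eqref{eq:inner} is at most $\sqrt{m_k}(z^*+\delta_k^{1/2})$. In particular, $\Gamma_k'=(1+o(1))\Gamma_k$.

On the segment from $x_k$ to $x_k'$, Lemma~\ref{lem:wake} and \eqref{eq:K1} give $\nabla v_{\mu^{<k}}=\Gamma_k(\Pi+o(1))$. On the same segment, $\bar m_kh(x)|x|^2\le\max(s_k,s_k')\le C\Gamma_k$. The Jacobian of $h(x)x$ is $h\Id+h_1x\otimes x$. With \eqref{eq:self}, these facts give
\[
\dot z=\Gamma_k\bigl(\Pi-\kappa(t)\,\ee_1\otimes\ee_1+o(1)\bigr)z+O(z^*+\delta_k^{1/3}),\qquad\kappa(t)\ge0.
\]
Initially $|z_\perp|\ge\vartheta\ge\delta_k^{1/3}$ and $|z_1|=o(|z_\perp|)$. As long as $|z_1|\le|z_\perp|$ and $|z_\perp|\ge z_\perp^*/2$, we have
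\[
|z_\perp|'\ge\tfrac12\Gamma_k|z_\perp|,\qquad|z_1|'\le o(\Gamma_k)|z_\perp|.
\]
Both conditions therefore persist. Since $|z_\perp|\le1$, we get $\int\Gamma_k\le2\log(1/\vartheta)\le5R_k^3$. Neither $\int\Gamma_k$ nor $\int\Gamma_k'$ can have reached $2R_k^4$. By \eqref{eq:axis}, the solution that stops first does so because level $k$ falls.
\end{proof}

\begin{proposition}\label{prop:all}
With probability tending to one as $k\to\infty$, an independent sample of size $N_k$ from $\rho_0$ is a balanced $k$-configuration in which every level $4\le j\le k$ falls.
\end{proposition}

\begin{proof}
Write $N=N_k$. A level above $k$ is occupied with probability at most $2Nm_{k+1}$. By Chebyshev's inequality, some mass condition fails with probability at most $Ck/(Nm_k)$.

Given the counts, each level is an independent sample from the $S$-invariant law $\eta_i$. For $n$ points in a set of bounded diameter, the expected empirical $W_1$ error is at most $Cn^{-1/(d+2)}$; this follows by partitioning into cubes of side $n^{-1/(d+2)}$. Thus, given admissible counts, balance fails with probability at most $Ck(Nm_k)^{-1/(d+2)}/m_k$. All three probabilities are $o(1/k)$ as $k\to\infty$.

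For $l=0,\dots,k$, rotate the particles below level $k$ by $-lN^{-2}$. In total variation, the law of each new sample differs from the original law by at most
\[
N\cdot CkN^{-2}R_k/\delta_{k-1}=CkR_ke^{R_k^{5/2}}/N=o(1/k).
\]
So, with probability tending to one, all $k+1$ samples are balanced $k$-configurations. By Lemma~\ref{lem:seed}, level $k$ then falls in all but at most one of them. Averaging over $l$ shows that it falls in the original sample with probability tending to one. Now apply Proposition~\ref{prop:domino} repeatedly.
\end{proof}

\subsection{Proof of the counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to one on the unit ball and supported in the ball of radius two. For $j\ge4$ define the vector-valued test function $\psi_j(x)=y\,\chi(x-R_j\ee_1)$. It is odd under $S$.

Suppose level $j$ falls. At time $t_j$ its mass is at least $m_j/2$, and it lies within $\delta_j^{1/2}$ of $x_j$, where $|y_j|=1/R_j$. Lower levels miss the support of $\psi_j$, and higher levels have total mass at most $3m_{j+1}$. With $c_j=m_j/(4R_j)$ and $T_j=CR_j^{-5}$, Proposition~\ref{prop:all} therefore gives
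\begin{equation}\label{eq:odd}
\Prob\Bigl(\sup_{t\le T_j}|\mu_t^{N_k}(\psi_j)|\ge c_j\Bigr)\longrightarrow1\qquad(k\to\infty).
\end{equation}

For (1), choose $j$ with $T_j\le T$. The process $U(t)=\mu_t^{N_k}(\psi_j)$ has the same law as $-U$. Put $u(t)=\nu_t(\psi_j)$. On the event in \eqref{eq:odd}, at least one of $U-u$ and $-U-u$ has supremum norm at least $c_j$. Thus $\sup_{t\le T}|U-u|\ge c_j$ with at least half the probability in \eqref{eq:odd}. Both $W_1$ and $\D$ control $|U-u|$, with constants depending only on $\psi_j$.

For (2), identity \eqref{eq:energy} gives
\[
W_2(\mu_t^N,\mu_s^N)^2\le\tfrac12|t-s|\,\D(\mu_0^N,\pi)^2.
\]
The initial energies and second moments have bounded expectations, and $W_2$-bounded sets are relatively compact in $W_1$. The laws of the curves are therefore tight. Pass to a convergent subsequence, still denoted $N_k$. Its limit $\rho$ is almost surely a population solution starting from $\rho_0$, and so is $S\rho$. The event in \eqref{eq:odd} is closed. Hence, almost surely, $\sup_{t\le T_j}|\rho_t(\psi_j)|\ge c_j$ for every $j\ge4$. Since $T_j\to0$, this proves (2).

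For (3), continuity and Fubini's theorem give a deterministic $t\in(0,T_j]$ and a component $\psi$ of $\psi_j$ with $\E\rho_t(\psi)^2>0$. By symmetry, $\E\psi(X_1^N(t))=0$. By exchangeability, the covariance equals $\E\mu_t^N(\psi)^2+O(1/N)$. Along $N_k$ this tends to $\E\rho_t(\psi)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Restrict \eqref{eq:rho0} to the levels $0,\dots,k$ and normalize. The resulting density is in $C_c^\infty$. Its entropy is at most $\eps$ by convexity, and its $b$-moment is at most $2\rho_0(b)$. Its samples of size $\lceil e^{R_k^3}\rceil$ can be coupled to agree with those of $\rho_0$ with probability tending to one. Apply Theorem~\ref{thm:random}(1).
\end{proof}

\section{Targets of variance at most two}\label{sec:stable}

Now let $d\ge1$ and $\alpha\le2$. One pointwise inequality between the kernels bounds stretching by descent in $V$. We turn it into finite-time stability and then use the all-time argument of \cite{TdH}.

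\subsection{A weighted stability estimate}

Chebyshev's integral inequality for oppositely monotone functions gives
\[
\frac{w(\tau)}{w'(\tau)}\le\int_0^\tau(u/\tau)^{r-1}e^{2(\tau-u)}\dd u\le\frac{e^{2\tau}-1}{2r}.
\]
Hence $\gamma\le B/(2r)$, and \eqref{eq:radial} yields $x\cdot F\le1-\frac34B$. Together with \eqref{eq:F}, this shows that every probability $\mu$ satisfies
\begin{equation}\label{eq:key}
x\cdot v_\mu\le1,\qquad\nabla v_\mu+\tfrac14(x\cdot v_\mu)\Id\le\tfrac14\Id.
\end{equation}

The characteristics $X_t$ of any population solution are therefore global in forward time, and $b(X_t)\le e^tb(X_0)$. The solution is transported by them. Indeed, for $\phi\in C_c^1$, test the equation with $\phi\circ X_t^{-1}$ extended by zero. This shows that $\rho_t$ agrees with $(X_t)_\#\rho_0$ on the image of $X_t$, and both measures have mass one.

Let $\mathcal C_K$ be the set of probabilities with $\mu(b)\le K$.

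\begin{proposition}\label{prop:stability}
Let $X_t,X_t'$ be random characteristics of two population solutions with initial laws in $\mathcal C_K$, coupled arbitrarily at time zero. Then
\[
\sup_{t\le T}\|X_t-X_t'\|_{L^2}\le C_{K,T}\bigl\|(e^{V(X_0)/4}+e^{V(X_0')/4})|X_0-X_0'|\bigr\|_{L^2}.
\]
\end{proposition}

\begin{proof}
We interpolate between the solutions, treating their tails as prescribed sources. Let $\Omega_n=\{|X_0|,|X_0'|\le n\}$. For $\theta\in[0,1]$, solve on $\Omega_n$ the equation $\dot Z=v_{\mu^\theta}(Z)$ with $Z_0=(1-\theta)X_0+\theta X_0'$, where
\[
\mu_t^\theta=\Law(Z_t;\Omega_n)+(1-\theta)\Law(X_t;\Omega_n^c)+\theta\Law(X_t';\Omega_n^c).
\]
This is an ordinary differential equation in $L^\infty(\Omega_n)$ whose right side is $C^1$ in $(Z,\theta)$. It is global by \eqref{eq:key}. At $\theta=0$ and $\theta=1$ its solutions are $X$ and $X'$. Convexity of $b$ gives $\E[b(Z_t);\Omega_n]\le e^tK$.

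Put $\zeta=e^{V(Z)/4}|\partial_\theta Z|$. Differentiate the equation in $\theta$. Use \eqref{eq:key} for the derivative in the evaluation point, and \eqref{eq:K3} for the derivative of $\mu^\theta$. Since $e^{V/4}\le C\sqrt b$, we obtain
\[
\dot\zeta\le\tfrac14\zeta+C\sqrt{b(Z)}\Bigl(\E\bigl[\sqrt{b(Z)}\,\zeta;\Omega_n\bigr]+\eps_n\Bigr),
\]
where $\eps_n=e^T\E[b(X_0)+b(X_0');\Omega_n^c]\to0$. The Cauchy--Schwarz and Gr\"onwall inequalities give
\[
\|\zeta_t\|_{L^2(\Omega_n)}\le C_{K,T}\bigl(\|\zeta_0\|_{L^2(\Omega_n)}+\eps_n\bigr).
\]
On $\Omega_n$ we have $|X_t-X_t'|\le\int_0^1\zeta_t\dd\theta$. Bound $\zeta_0$ by convexity of $e^{V/4}$, and let $n\to\infty$.
\end{proof}

\subsection{Proof of the all-time theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Uniqueness follows from Proposition~\ref{prop:stability} with $X_0=X_0'$.

The set $\mathcal C_K$ is narrowly compact, and $|x|^2e^{V/2}$ and $\G(x,x)^{1/2}$ are uniformly integrable over it. Hence $\D$ is narrowly continuous on $\mathcal C_K^2$. Also, along a narrowly convergent sequence in $\mathcal C_K$, a Skorokhod coupling makes the right side of Proposition~\ref{prop:stability} tend to zero.

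Use one infinite independent sample for all $N$. Almost surely, $\mu_0^N\to\rho_0$ and $\mu_0^N(b)\to\rho_0(b)$. The particle flows are then Cauchy in $W_2$, uniformly on $[0,T]$, and they remain in one set $\mathcal C_K$ on that interval. Their limit is a population solution. This proves existence, and it gives
\begin{equation}\label{eq:finite}
\sup_{t\le T}\D(\mu_t^N,\rho_t)\longrightarrow0\qquad\text{almost surely}.
\end{equation}
By \eqref{eq:energy}, it follows that $\D(\rho_t,\pi)$ is nonincreasing.

Write $\rho_t=f_t\pi$. The change of variables formula and \eqref{eq:radial} give
\[
\log f_t(X_t)=\log f_0(X_0)-\int_0^t\!\!\int(B(X_s,x')-1)\,\rho_s(\mathrm dx')\dd s.
\]
Both terms on the right are integrable, by \eqref{eq:adm} and \eqref{eq:K3}. The Hermite coefficients of $B-1$ dominate those of $\G$. Taking expectations therefore yields
\[
t\,\D(\rho_t,\pi)^2\le\int_0^t\D(\rho_s,\pi)^2\dd s\le\KL(\rho_0\mid\pi).
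\]

As in \cite[Lemma 5.1]{TdH}, monotonicity and the triangle inequality give
\[
\sup_{t\ge0}\D(\mu_t^N,\rho_t)\le\sup_{t\le T}\D(\mu_t^N,\rho_t)+2\D(\rho_T,\pi).
\]
Let $N\to\infty$ and then $T\to\infty$. By \eqref{eq:finite}, the left side tends to zero almost surely. It is at most $\D(\mu_0^N,\pi)+\D(\rho_0,\pi)$, which is bounded in $L^2$. So it also tends to zero in expectation.

The passage to $W_1$ is the argument of \cite[Section 5.4]{TdH}. It uses only the two monotonicity statements, this $L^2$ bound, and the static results \cite[Propositions 8.4 and 8.5]{TdH}. Those results say that $\int|x|^2\dd\mu\le C(1+\D(\mu,\pi))$, and that $\D(\mu_n,\nu_n)\to0$ implies $W_1(\mu_n,\nu_n)\to0$ on each sublevel set of $\D(\cdot,\pi)$. They also give $W_1(\rho_t,\pi)\to0$, which proves the last assertion.
\end{proof}

\section{Scope and further directions}

The number two comes from the constant in the Bessel factor. If $(\Id+\A_\pi)^{-r}$ is replaced by $(\Id+\kappa\A_\pi)^{-r}$, then $\alpha$ is replaced by $\alpha/\kappa$ in every formula above. For an isotropic Gaussian target in dimension $d\ge2$, the sampler thus satisfies \eqref{eq:poc} for all admissible laws exactly when $\kappa$ is at least half the variance.

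The construction needs a transverse direction, so it leaves open the case $d=1$, $\alpha>2$. It does not decide whether the random solutions converge to the target, or whether a finite $\chi^2$ divergence restores uniqueness. On the positive side, Theorem~\ref{thm:stable} uses the moment condition in \eqref{eq:adm}; we do not know whether finite entropy alone suffices when $\alpha\le2$.

\appendix
\section{Kernel estimates}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Besides \eqref{eq:F}, we use
\begin{gather*}
\nabla_xM=\frac{\lambda\xi}{\sqrt{1-\lambda^2}}M,\qquad
\nabla_{x'}\nabla_xM=\frac\lambda{1-\lambda^2}(\Id+\lambda\,\xi\otimes\xi')M,\\
\lambda\xi'=\sqrt{1-\lambda^2}\,x'-\xi,\qquad\lambda\xi=\sqrt{1-\lambda^2}\,x-\xi'.
\end{gather*}
Since $w\le C\min(1,\tau^r)$, the function $w\lambda(1-\lambda^2)^{-(d+3)/2}$ is integrable. The first form of \eqref{eq:mehler} then gives \eqref{eq:K1}.

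In \eqref{eq:K2}, the bounds on $\gamma$ and $\nabla_{x'}F$ follow from \eqref{eq:K1} by symmetry. It remains to bound
\[
\int_0^\infty\frac w{1-\lambda^2}\bigl(|\lambda\xi|+|\lambda\xi|^2\bigr)M\dd\tau.
\]
On $\tau\le1$, the second form of \eqref{eq:mehler} gives the bound $C(1+|x|)^2e^{V(x)}$. On $\tau\ge1$, put $u=\lambda|x'|$. Then $|\lambda\xi|\le C(u+\lambda|x|)$ and $|\xi'|^2\ge u^2/3-|x|^2/2$, so $M\le Ce^{3V(x)/2-u^2/6}$. The terms containing $\lambda|x|$ are integrable in $\tau$. The others are controlled by $\int_0^\infty(u+u^2)e^{-u^2/6}\dd u/u$. This proves \eqref{eq:K2}.

For \eqref{eq:K3}, write $V=V(x)$, $V'=V(x')$ and $Q=(|\xi|^2+|\xi'|^2)/2$. The geometric mean of the two forms in \eqref{eq:mehler} is
\[
M=(1-\lambda^2)^{-d/2}e^{(V+V')/2-Q/2}.
\]
Equality of the two forms gives $Q\ge|V-V'|$. Expanding the squares gives $Q\ge(V+V')\tanh(\tau/2)$. Hence
\[
(1+Q)M\le C(1-\lambda^2)^{-d/2}e^{(V+V')/2-|V-V'|/4}\,e^{-(V+V')\tanh(\tau/2)/8}.
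\]
Integrate against $w\lambda/(1-\lambda^2)+w'$, which is $O(\tau^{r-1})$ at zero and integrable at infinity. This produces a factor $C(1+V+V')^{-q/2}$ and proves \eqref{eq:K3}.

Finally,
\[
M(x,x)=(1-\lambda^2)^{-d/2}e^{(1-\tanh(\tau/2))V(x)},\qquad h(x)=\int_0^\infty\frac{w\lambda}{1+\lambda}M(x,x)\dd\tau.
\]
This gives the assertion on $\nabla h$. As $V\to\infty$, Laplace's method at $\tau=0$ gives $B(x,x)\asymp V^{-q/2}e^V$ and $h(x)\asymp\G(x,x)\asymp V^{-q/2-1}e^V$. All three functions are positive and continuous, so \eqref{eq:diag} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wake}]
Substitute $u=\lambda a-a'$, so that $|\mathrm d\tau|=\mathrm du/(a'+u)$. Where $|u|>\sqrt R$, we have $|\xi|^2\ge R$. This region contributes $O(e^{V(x')-R/4})=o(\Gamma)$ to each of $\beta$, $\gamma$, $B$ and $\nabla_xF$.

Where $|u|\le\sqrt R$, we have, uniformly,
\[
\lambda=\frac{1+o(1)}R,\quad a'+u=(1+o(1))R,\quad w=1+o(1),\quad\xi=-u\ee_1+o(1),
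\]
and $M=(1+o(1))e^{V(x')-u^2/2}$. Gaussian integration gives the formulas for $\gamma$ and $\beta$. It also gives the formula for $\nabla_xF$, because $\int(1-u^2)e^{-u^2/2}\dd u=0$. In this region
\[
w'\le CR^{-\alpha}(\log R)^{r-1}=o(R^{-2}),
\]
since $\alpha>2$. Thus $B=o(\Gamma)$, and \eqref{eq:radial} gives $x\cdot F=(d-1+o(1))\Gamma$.
\end{proof}

\end{document}
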